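\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\Tr{\operatorname{Tr}} \def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}} \def\Cov{\operatorname{Cov}}
\def\E{\mathbb{E}} \def\KK{\mathcal{K}} \def\MM{\mathcal{M}}
\def\ZZ{\mathcal{Z}} \def\LL{\mathcal{L}} \def\RR{\mathcal{R}}
\def\s{\sigma} \def\e{\varepsilon}
\newcommand{\row}[1]{\|#1\|_{\rm row}}

\begin{document}

\title{Entropy from a sublinear number of samples for Ising models with a narrow spectral bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many independent samples are needed to estimate the entropy per spin of an unknown Ising model in the following class. The fields are arbitrary, and the eigenvalues of the coupling matrix lie in an interval of fixed length smaller than one, apart from a bounded number of eigenvalues of bounded size. The couplings may be dense, sparse or both. The class contains ordered phases with several states, but not the spin glass phase of the Sherrington--Kirkpatrick model. With $M=N^\alpha$ samples of $N$ spins, $\alpha<1$, the optimal worst-case error at large $N$ is $\exp[-\Theta(1/(1-\alpha))]$, and a polynomial-time algorithm attains this order. The entropy per spin can therefore be estimated consistently if and only if $M\ge N^{1-o(1)}$, although $o(N)$ samples do not suffice to estimate the couplings. The proof rests on a structural result: in the absence of exceptional eigenvalues, the correction per spin to the ring resummation of the entropy is a continuous function of the frequencies and correlations for the entrywise norm, uniformly in $N$.
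\end{abstract}

\maketitle

\section{Introduction}

Recordings of neural populations and alignments of protein sequences involve hundreds or thousands of variables, and often no more independent observations than variables. Binary data of this kind are commonly described by an Ising model,
\begin{equation}
\mu(\s)=\frac1{\ZZ}\exp\Big(\frac12\s^TJ\s+h\cdot\s\Big),\qquad \s\in\{-1,1\}^N .
\end{equation}
Its entropy $S=-\sum_\s\mu(\s)\ln\mu(\s)$ counts the configurations that the system effectively uses. The difference with the entropy $S_{\rm IM}$ of independent spins with the same frequencies measures its redundancy \cite{SBSB}. We write $f=\E\s$ for the frequencies, $C=\Cov(\s)$ for the connected correlations, $L$ for the diagonal part of $C$, and $\Gamma=L^{-1/2}CL^{-1/2}$.

Suppose that we observe $M$ independent samples of $\mu$. Estimators of $S$ that assume no model need of the order of $2^N/N$ samples for a fixed additive error \cite{VV,WY}. The usual alternative is to fit the model and compute its entropy. The leading bias is then proportional to the number of parameters divided by $M$ \cite{MML}, and it is extensive when $M\sim N$.

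Analytical methods express $S$ through $f$ and $C$. Summing the ring diagrams of the small-correlation expansion \cite{SM} gives
\begin{equation}
S^{\rm ring}=S_{\rm IM}+\tfrac12\ln\det\Gamma ,
\end{equation}
and the cluster expansion of Cocco and Monasson \cite{CM} can be used to correct this formula. At the empirical correlations, however, the determinant vanishes as soon as $M\le N$. Jacquin and Ran\c{c}on \cite{JR} summed a larger class of diagrams, which adds to $C$ a diagonal matrix fixed by the data. Their entropy stays finite for rank-deficient data, and they propose it as an estimate in the undersampled regime, without an error bound.

It is not clear that any estimate can be accurate in that regime. The samples contain at most $MN$ bits, and a dense model has $N(N-1)/2$ couplings. For independent centered Gaussian couplings of equal variance, the rate--distortion bound shows that every estimator satisfies
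\begin{equation}
\E\sum_{i<j}(\hat J_{ij}-J_{ij})^2\ \ge\ 2^{-4M/(N-1)}\,\E\sum_{i<j}J_{ij}^2 .
\end{equation}
With $M=o(N)$, nothing does asymptotically better than $\hat J=0$. We ask whether the entropy can nevertheless be measured.

Fix $0<a<1/2$, an integer $r\ge0$ and $\beta\ge0$. Let $\KK_a$ be the set of symmetric matrices with $a\le J\le1-a$, in the sense of quadratic forms. Let $\MM$ be the class of models with arbitrary $h$ and
\begin{equation}\label{class}
J=J_0+J_1,\qquad J_0\in\KK_a,\qquad \operatorname{rank}J_1\le r,\qquad \|J_1\|\le\beta .
\end{equation}
The diagonal of $J$ does not affect $\mu$, so the condition on $J_0$ only restricts the width of its spectrum. No sparsity, randomness or sign condition is imposed. The term $J_1$ allows, for example, Curie--Weiss interactions, or Hopfield interactions with finitely many patterns, at any fixed temperature. Define the minimax error per spin
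\[
\mathcal E_N(M)=\inf_{\hat S}\ \sup_{\mu\in\MM}\ \frac1N\,\E|\hat S-S(\mu)| ,
\]
where $\hat S$ ranges over all estimators that use $M$ samples.

\begin{theorem}\label{main}
There are $c,K>0$, depending only on $a,r,\beta$, such that for every $0<\alpha<1$,
\[
e^{-K/(1-\alpha)}\le\liminf_{N\to\infty}\mathcal E_N(\lceil N^\alpha\rceil)\le\limsup_{N\to\infty}\mathcal E_N(\lceil N^\alpha\rceil)\le Ke^{-c/(1-\alpha)} .
\]
For each $\alpha$, the upper bound is achieved by a randomized algorithm that runs in time polynomial in $N$. The lower bound already holds for $J_1=0$ and $h=0$.
\end{theorem}

In other words, a small fixed error $\e$ per spin costs $N^{1-\Theta(1/\ln(1/\e))}$ samples. Since $\mathcal E_N$ is nonincreasing in $M$, it tends to zero if and only if $M\ge N^{1-o(1)}$. In particular, $M=N/\ln N$ suffices.

The upper bound relies on the following property of the ring entropy.

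\begin{theorem}\label{cont}
For every $\e>0$ there is $\theta>0$, depending only on $\e$ and $a$, with the following property. Let $\mu,\mu'$ be two models on any number $N$ of spins, with couplings in $\KK_a$ and arbitrary fields. If $|f_i-f_i'|\le\theta$ and $|C_{ij}-C'_{ij}|\le\theta$ for all $i,j$, then
\[
\big|(S-S^{\rm ring})(\mu)-(S-S^{\rm ring})(\mu')\big|\le\e N .
\]
\end{theorem}

Neither $S$ nor $S^{\rm ring}$ has this property separately, because $N^2$ correlations of size $N^{-1/2}$ contribute extensively to both. Theorem~\ref{cont} says that this contribution is exactly the Gaussian one, also in the presence of strong sparse couplings. Entrywise accuracy $\theta$ requires only $O(\ln N)$ samples. All the remaining difficulty is in one log-determinant, which can be estimated without estimating the matrix.

Section~\ref{sec_ring} proves Theorem~\ref{cont}, and Section~\ref{sec_prev} relates the argument to earlier work. Section~\ref{sec_one} constructs the estimator for a model concentrated on a single state, and Section~\ref{sec_many} removes this assumption. Section~\ref{sec_low} proves the lower bound, and Section~\ref{sec_end} concludes. Four auxiliary estimates are proved in the appendices.

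\section{Corrections to the ring entropy}\label{sec_ring}

We write $\|\cdot\|$ for the Euclidean and operator norms, and set
\[
\tr=N^{-1}\Tr,\qquad \|X\|_2^2=\tr X^TX,\qquad |f|=N^{-1/2}\|f\| .
\]
The largest modulus of an entry of $X$ is $|X|_\infty$, and the largest $\ell^1$ norm of a row or column is $\row X$. The constants $c,K>0$ may change from line to line. Unless stated otherwise, they depend only on $a,r,\beta$.

In this section $J\in\KK_a$. Each $f\in(-1,1)^N$ is produced by exactly one field $h$, so we label models by $(f,J)$. With $s=\s-f$, the Gibbs free energy is
\begin{equation}\label{gibbs}
G(f,J)=\min_b\ln\sum_\s e^{s^TJs/2+b\cdot s}=\max_{\nu:\,\E_\nu\s=f}\Big\{S(\nu)+\tfrac12\Tr J\Cov_\nu(\s)\Big\} ,
\end{equation}
and $S=G-\frac12\Tr JC$. We study
\[
\omega(f,J)=S/N-\tfrac12\tr\ln\Gamma=(S-S^{\rm ring}+S_{\rm IM})/N .
\]

\subsection{The self-energy}

Define the self-energy $\Sigma=C^{-1}+J$. The rows of $J$ and of $C^{-1}$ may be spread over all sites. We show that those of $\Sigma^{-1}$ are not.

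\begin{lemma}\label{self}
For $J\in\KK_a$ and any fields, $\chi=\Sigma^{-1}$ satisfies $cL\le\chi\le1$. Moreover $\chi=\sum_{n\ge0}\chi_n$, where $\chi_n$ is symmetric, $\|\chi_n\|\le(1-a)^n$, and every row of $\chi_n$ has $\ell^{4/3}$ norm at most $K^n$. Finally,
\begin{equation}\label{Cbounds}
\|C\|\le1/a,\qquad c\le\Gamma\le K,\qquad \|L^{-1}(C-L)L^{-1}\|\le K .
\end{equation}
\end{lemma}

\begin{proof}
Let $x=h+J\s+J^{1/2}g$, with $g$ an independent standard Gaussian vector. The density of $x$ is proportional to $e^{-U}$, where
\[
U(x)=\tfrac12(x-h)^TJ^{-1}(x-h)-\sum_i\ln\cosh x_i,\qquad \nabla^2U=J^{-1}-v\ge a ,
\]
and $v$ is diagonal with entries $v_i=\cosh^{-2}x_i$. This law satisfies the Poincar\'e inequality with constant $1/a$, and its Lipschitz functions are sub-Gaussian.

Let $\LL=-\Delta+\nabla U\cdot\nabla$ act coordinatewise on square-integrable vector fields $W(x)$, and let $\Pi W=\E W$. The Helffer--Sj\"ostrand formula \cite{HS} states that $\Cov(x)=\Pi(\LL+J^{-1}-v)^{-1}\Pi$, as an operator on constant fields. The operator $\LL+J^{-1}$ commutes with $\Pi$, and $\RR=(1-\Pi)(\LL+J^{-1})^{-1}$ has norm at most $1-a$. The Schur complement formula and a Neumann series give
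\begin{equation}\label{schur}
\Cov(x)^{-1}=J^{-1}-\chi,\qquad \chi=\sum_{n\ge0}\chi_n,\qquad \chi_n=\Pi v(\RR v)^n\Pi .
\end{equation}
Put $\bar v=\E v$. The operator inverted in the Schur complement is at least $a$, so $0\le\chi-\bar v\le a^{-1}\E v^2$. Since $v\le1$, we have $\Cov(x)\le(J^{-1}-1)^{-1}$, that is, $\chi\le1$. Comparing \eqref{schur} with $\Cov(x)=J+JCJ$ gives $C=(\chi^{-1}-J)^{-1}$. Thus $\chi=\Sigma^{-1}$ and $\chi\le C\le\chi/a$.

The function $\ln v_i$ is $2$-Lipschitz, so $\E v_i^2\le K\bar v_i^2$ and $0\le\chi-\bar v\le K\bar v^2$. It follows that $\bar v\le C\le K\bar v$, and taking diagonals, $\bar v\le L\le K\bar v$. The identity $C-\chi=\chi(J+JCJ)\chi$ now shows that $\bar v^{-1}(C-\bar v)\bar v^{-1}$ is bounded. So is its off-diagonal part $\bar v^{-1}(C-L)\bar v^{-1}$. This proves \eqref{Cbounds} and $\chi\ge cL$.

It remains to bound the rows. For a bounded $C^1$ field $W$ with bounded Jacobian $\nabla W$, use the Schatten norm of order four to define
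\[
[W]=\big(\E\Tr(\nabla W\,\nabla W^T)^2\big)^{1/4} .
\]
For a centered function $F$, the Poincar\'e inequality applied to $F$ and $F^2$ gives $\E F^4\le K\E\|\nabla F\|^4$. Summing over coordinates, a centered field satisfies
\begin{equation}\label{L4}
\E\|W\|_{\ell^4}^4\le K\,\E\sum_i(\nabla W\,\nabla W^T)_{ii}^2\le K[W]^4 .
\end{equation}
We have $\nabla(vW)=v\nabla W+\operatorname{diag}(v_i'W_i)$ and $|v_i'|\le1$. Hence $[vW]\le K[W]$ for centered $W$, and $[vu]\le\|u\|_{\ell^4}$ for a constant vector $u$.

Next, $\RR W=\int_0^\infty e^{-tJ^{-1}}e^{-t\LL}(W-\E W)\,dt$. The Jacobian of $e^{-t\LL}W$ is the average of $\nabla W(x_t)\,\partial x_t/\partial x_0$ over the Langevin dynamics $x_t$, and $\|\partial x_t/\partial x_0\|\le1$ because $U$ is convex. Jensen's inequality and stationarity give $[e^{-t\LL}W]\le[W]$. As $\|e^{-tJ^{-1}}\|\le e^{-t}$, we obtain $[\RR W]\le[W]$.

The field $\RR W$ is centered, so these bounds can be iterated. With \eqref{L4} they yield $\|\chi_nu\|_{\ell^4}\le K^n\|u\|_{\ell^4}$. The bound on the rows follows by duality.
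\end{proof}

We also need some continuity estimates, proved in Appendix~\ref{app_cont}.

\begin{lemma}\label{lip}
Let $J,J'\in\KK_a$.
\begin{enumerate}
\item[(i)] $\Var(s^TYs)\le K\Tr Y^2$ for symmetric $Y$, and $\Var(\ln\mu(\s))\le N/a$.
\item[(ii)] $G(f,\cdot)$ is convex with gradient $C/2$, and $\|C(f,J)-C(f,J')\|_2\le K\|J-J'\|_2$.
\item[(iii)] When $f$ is replaced by $f'$ at fixed $J$, the quantities $G/N$, $S/N$ and $C$ (in the norm $\|\cdot\|_2$) change by at most $K|f-f'|^{1/4}$.
\end{enumerate}
\end{lemma}

\subsection{Removing the diffuse correlations}

We now consider sequences of matrices, of arbitrary sizes, and omit the sequence index. A sequence $X$ is \emph{local} if $\|X\|$ is bounded and, for every $\delta>0$, there is a sequence $X'$ with $\row{X'}$ bounded and $\limsup\|X-X'\|_2\le\delta$.

Sums and products of local sequences are local. For products, write $XY-X'Y'=(X-X')Y+X'(Y-Y')$, note that $\|X'\|\le\row{X'}$, and choose $Y'$ after $X'$. By polynomial approximation, a continuous function of a symmetric local sequence is local.

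A sequence $E$ is \emph{diffuse} if $\|E\|_2$ is bounded and $\tr XE\to0$ for every local $X$. Since $|\tr X'E|\le\row{X'}|E|_\infty$, this holds whenever $\|E\|_2$ is bounded and $|E|_\infty\to0$.

Let $T_\theta$ act on each entry by $x\mapsto\operatorname{sign}(x)(|x|-\theta)_+$. Then $\row{T_\theta C}\le\|C\|^2/\theta$. Likewise, Lemma~\ref{self} gives
\[
\row{T_\theta\chi_n}\le K^{4n/3}\theta^{-1/3},\qquad \|\chi_n-T_\theta\chi_n\|_2^2\le K^{4n/3}\theta^{2/3}.
\]
Hence $\chi$ is local along every sequence of models with couplings in $\KK_a$. If $L$ is bounded below, so that $\Sigma$ is bounded, then $\Sigma$ is local too.

\begin{proposition}\label{sparse}
Consider a sequence of models $(f,J)$ with $J\in\KK_a$ and $L\ge\lambda$, for a fixed $\lambda>0$. Along a subsequence, there are $J_*\in\KK_a$ such that $C_*=C(f,J_*)$ is local, $C-C_*$ is diffuse, and $\omega(f,J_*)-\omega(f,J)\to0$.
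\end{proposition}

\begin{proof}
Constants may depend on $\lambda$. Let $\Sigma$ be the self-energy of $(f,J)$, so that $1\le\Sigma\le K$, and set
\[
\mathcal I=\{Y:\ A_-\le Y\le A_+\},\qquad A_-=(\Sigma-a)^{-1},\qquad A_+=(\Sigma-1+a)^{-1}.
\]
This is the set of positive matrices $Y$ with $\Sigma-Y^{-1}\in\KK_a$. It is convex and contains $C$.

\emph{Step 1: the local part of $C$ belongs to $\mathcal I$.}
For $\theta'<\theta$, an entrywise comparison gives
\begin{equation}\label{pyth}
\|T_{\theta'}C-T_\theta C\|_2^2\le\|T_{\theta'}C\|_2^2-\|T_\theta C\|_2^2 .
\end{equation}
Pass to a subsequence along which $\|T_{1/j}C\|_2$ converges for every integer $j$. These limits increase with $j$ and are bounded. Let $X_0$ be obtained by thresholding $C$ at a level that tends to zero sufficiently slowly. Then $C-X_0$ is diffuse and, by \eqref{pyth},
\begin{equation}\label{X0}
\lim_{j\to\infty}\limsup\|X_0-T_{1/j}C\|_2=0 .
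\end{equation}

The matrix $H=(A_+-A_-)^{-1/2}$ is local and has a bounded inverse. The map $\Psi(Y)=H(Y-A_-)H$ sends $\mathcal I$ onto the set of matrices between $0$ and $1$. Fix $j$, put $Z=T_{1/j}C$, and let $V$ be the difference between $\Psi(Z)$ and its nearest point in that set. The nearest point is obtained by clipping the eigenvalues, so $V$ is local. Since $\Psi(C)$ lies in the same convex set,
\[
\|V\|_2^2\le\tr V\big(\Psi(Z)-\Psi(C)\big)=\tr HVH(Z-X_0)+o(1)\le K\|V\|_2\|Z-X_0\|_2+o(1).
\]
Thus $Z$ is within distance $K\|Z-X_0\|_2+o(1)$ of $\mathcal I$. By \eqref{X0}, there is $X\in\mathcal I$ with $\|X-X_0\|_2\to0$. The sequence $X$ is local, and $E=C-X$ is diffuse and bounded in operator norm.

\emph{Step 2: a differential inequality.}
Let $\mathcal U$ be the set of symmetric matrices at operator distance less than $\rho$ from $\mathcal I$. For a small constant $\rho$, we have $\Sigma-Y^{-1}\in\KK_{a/2}$ on $\mathcal U$. Define
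\[
u(Y)=\frac2NG(f,\Sigma-Y^{-1})-\tr\ln Y .
\]
Let $\tilde C$ and $\tilde\Sigma$ refer to the model $(f,\Sigma-Y^{-1})$, and put $\Theta=\Sigma-\tilde\Sigma$, so that $\tilde C^{-1}=Y^{-1}-\Theta$. The gradient of $u$ for the inner product $\tr XY$ is
\begin{equation}\label{grad}
\nabla u(Y)=Y^{-1}(\tilde C-Y)Y^{-1}=\Theta+\Theta\tilde C\Theta .
\end{equation}
It vanishes at $Y=C$. Also $\Theta=\nabla u(Y)\,Y\tilde C^{-1}$, so $\|\Theta\|_2\le K\|\nabla u\|_2$. For every choice of a sequence $Y\in\mathcal U$, the sequence $\Theta$ is local. Therefore $\tr E\Theta\to0$, uniformly on $\mathcal U$. Together with Lemmas~\ref{self} and~\ref{lip}, this gives one constant $K\ge1$, fixed until the end of Step 3, such that on $\mathcal U$
\begin{equation}\label{HJ}
\|\nabla u\|\le K,\qquad \|\nabla u(Y)-\nabla u(Y')\|_2\le K\|Y-Y'\|_2,\qquad |\tr E\,\nabla u|\le K\|\nabla u\|_2^2+o(1).
\end{equation}

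\emph{Step 3: $u$ stays critical along $Y_t=C-tE$, $0\le t\le1$.}
Suppose that $\|\nabla u(Y_t)\|_2\to0$. Take $0<d\le\min(\rho,1)/(5K^2)$ with $t+d\le1$, and a symmetric $W$ with $\|W\|\le\rho/2$. For $0\le q\le d$, solve
\[
Z(q)=Y_{t+d-q}+W+V(q),\qquad \dot V=2K\nabla u(Z),\qquad V(0)=0 .
\]
The solution stays in $\mathcal U$, because $\|V\|\le2K^2d<\rho/2$. Put $I=\int_0^d\|\nabla u(Z)\|_2^2\,dq$. Then $\|V(d)\|_2^2\le4K^2dI\le I$. By \eqref{HJ}, $u(Z(d))-u(Z(0))\ge KI-o(1)$. Taylor's formula at $Y_t$ now gives
\[
u(Y_{t+d}+W)\le u(Y_t)+\tfrac K2\|W+V(d)\|_2^2-KI+o(1)\le u(Y_t)+K\|W\|_2^2+o(1).
\]
Reversing the sign of $\dot V$ gives the corresponding lower bound, so
\[
|u(Y_{t+d}+W)-u(Y_t)|\le K\|W\|_2^2+o(1).
\]
The choice $W=0$ shows that $u(Y_{t+d})-u(Y_t)\to0$. The choice $W=\delta\nabla u(Y_{t+d})$, with Taylor's formula at $Y_{t+d}$, gives $\delta(1-\frac32K\delta)\|\nabla u(Y_{t+d})\|_2^2\le o(1)$. For a small constant $\delta$, this forces $\|\nabla u(Y_{t+d})\|_2\to0$. After a bounded number of steps starting from $t=0$, we find $u(X)-u(C)\to0$ and $\|\nabla u(X)\|_2\to0$.

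\emph{Step 4: conclusion.}
Put $J_*=\Sigma-X^{-1}\in\KK_a$. By \eqref{grad}, $\|C_*-X\|_2\to0$. Using $S=G-\frac12\Tr JC$ for the two models,
\[
\tfrac2NS(f,J)-\tr\ln C=u(C)-\tr\Sigma C+1,\qquad
\tfrac2NS(f,J_*)-\tr\ln C_*=u(X)-\tr\Sigma X+1+o(1).
\]
The right-hand sides differ by $o(1)$, since $\Sigma$ is local and $C-X$ is diffuse. The two models have the same $L$, and the proposition follows.
\end{proof}

\subsection{The correction as a function of thresholded correlations}

Fix $0<\e<1$. For a symmetric matrix $Z$, define
\begin{equation}\label{Phi}
\begin{split}
\Gamma_\e(f,Z)&=D_f(Z+\e^2)D_f,\qquad D_f=\operatorname{diag}(1-f_i^2+\e^2)^{-1/2},\\
\Phi(f,Z)&=\min_{J\in\KK_a}\Big\{\frac1NG(f,J)-\frac12\tr JZ\Big\}-\frac12\tr\ln_*\Gamma_\e(f,Z).
\end{split}
\end{equation}
Here $\ln_*$ clips its argument to the interval $[c,K]$ of \eqref{Cbounds} and then takes the logarithm. For a model $(f,J)$ we have $\Gamma_\e(f,C)=1+D_f(C-L)D_f$ and $\|LD_f-L^{1/2}\|\le\e$. Hence \eqref{Cbounds} gives
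\begin{equation}\label{reg}
c\le\Gamma_\e(f,C)\le K,\qquad \|\Gamma_\e(f,C)-\Gamma\|\le K\e ,
\end{equation}
with constants independent of $\e$. By Lemma~\ref{lip}(ii), the minimum in \eqref{Phi} equals $S/N$ when $Z=C$.

That minimum is Lipschitz in $Z$ and, by Lemma~\ref{lip}(iii), uniformly continuous in $f$. The function $\tr\ln_*$ is Lipschitz for $\|\cdot\|_2$. Moreover, $\|\Gamma_\e(f',Z)-\Gamma_\e(f,C)\|_2$ is at most an $\e$-dependent multiple of $|f-f'|+\|Z-C\|_2$, because $\|C\|$ is bounded. Consequently there are $K_1=K_1(a)$ and $\delta=\delta(\e,a)>0$ such that
\begin{equation}\label{close}
|f-f'|\le3\delta,\quad\|C(f,J)-Z\|_2\le3\delta\quad\Longrightarrow\quad|\Phi(f',Z)-\omega(f,J)|\le K_1\e .
\end{equation}
The next proposition shows that small entries may be left out of $Z$ altogether.

\begin{proposition}\label{thresh}
For every $B<\infty$ there is $\vartheta(B)>0$, depending also on $\e$ and $a$, with the following property. Suppose that $J\in\KK_a$, $|f-f'|\le\delta$, $Z$ is symmetric with $\row Z\le B$, and
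\[
C(f,J)-Z=R+E,\qquad \|R\|_2\le\delta,\qquad |E|_\infty\le\vartheta(B).
\]
Then $|\Phi(f',Z)-\omega(f,J)|\le4K_1\e$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of counterexamples with $|E|_\infty\to0$. This sequence $E$ is diffuse. Let $f^\circ$ be obtained by clipping $f$ at a fixed small distance from $\pm1$. By Lemma~\ref{lip}(iii), we can arrange that $|f-f^\circ|\le\delta$ and $\|C(f,J)-C(f^\circ,J)\|_2\le\delta$. Two applications of \eqref{close} give $|\omega(f,J)-\omega(f^\circ,J)|\le2K_1\e$.

Apply Proposition~\ref{sparse} to $(f^\circ,J)$. The local sequence $C_*-Z$ is the sum of a diffuse sequence and of one with norm at most $2\delta$. Taking its inner product with itself gives $\limsup\|C_*-Z\|_2\le2\delta$. By \eqref{close}, eventually $|\Phi(f',Z)-\omega(f^\circ,J_*)|\le K_1\e$. The total error is at most $3K_1\e+o(1)$, a contradiction.
\end{proof}

Given $\Lambda\ge1/a$, define a finite list of thresholds, independent of $N$, by
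\begin{equation}\label{list}
\theta_1=1,\qquad \theta_{j+1}=\tfrac12\min\{\theta_j,\vartheta(8\Lambda^2/\theta_j^2)\},\qquad j\le q=\lceil4/(a\delta)^2\rceil .
\end{equation}
By \eqref{pyth} and $\|C\|_2\le1/a$, every model with $J\in\KK_a$ has an index $j\le q$ such that
\begin{equation}\label{gap}
\|T_{\theta_{j+1}}C-T_{\theta_j}C\|_2\le\delta/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{cont}]
Take $\theta\le\min(\delta,\theta_{q+1})$, choose $j$ satisfying \eqref{gap} for $\mu$, and put $Z=T_{\theta_j}C$. Both $C$ and $C'$ are entrywise within $2\theta_{j+1}$ of $T_{\theta_{j+1}}C$. By Proposition~\ref{thresh}, both values of $\omega$ are within $4K_1\e$ of $\Phi(f,Z)$. Since $S_{\rm IM}/N$ is uniformly continuous in $f$ and $\e$ is arbitrary, the theorem follows.
\end{proof}

\section{Connections with previous approaches}\label{sec_prev}

If $\mu'$ is a product measure, Theorem~\ref{cont} says that the ring entropy is accurate whenever $J\in\KK_a$ and all off-diagonal correlations are small. This is the prediction of the resummations of Refs.~\cite{PP,OW,SM}. For the Sherrington--Kirkpatrick model at high temperature, the associated resolvent formula for $C$ is known rigorously; see \cite{BXY} and references therein. The idea that subtracting the mean-field entropy leaves a short-ranged remainder is due to Cocco and Monasson \cite{CM}. Montanari and Ren \cite{MR} proved that, under a spectral condition, the free energy of a sparse model is determined by the local limit of its couplings. There the couplings are given, whereas here they cannot be recovered.

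On the statistical side, the closest work is that of Kong and Valiant \cite{KV}. They estimate moments of a covariance spectrum from fewer samples than dimensions, by products of scalar products around cycles, and we use a variant of their statistic. Polynomial approximation for upper bounds and moment matching for lower bounds are standard in functional estimation \cite{WY}. Theorem~\ref{cont} is what makes them applicable to the Ising entropy, which is not a function of the spectrum of $C$.

The log-concave representation in Lemma~\ref{self} was exploited by Bauerschmidt and Bodineau \cite{BB}. Models of the form \eqref{class} were studied for sampling by Koehler, Lee and Risteski \cite{KLR}, and our treatment of the exceptional eigenvalues follows their ideas. The pinning argument of Section~\ref{sec_many} is that of Refs.~\cite{Mo,RT}.

\section{Estimation within a single state}\label{sec_one}

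We return to the class $\MM$ and assume, without loss of generality, that $r\ge2$. Call a sequence of models \emph{pure} if $\|C\|=o(N)$. The following decomposition is proved in Appendix~\ref{app_mix}.

\begin{lemma}\label{mix}
There is $\Lambda=\Lambda(a,r,\beta)\ge1/a$ such that every $\mu\in\MM$ has $C=\bar C+R$, with $0\le\bar C\le\Lambda$ and $R\ge0$. The eigenvalues of $R$ other than the $\lceil\sqrt N\rceil$ largest sum to at most $KN^{1-1/r}$. For a pure sequence, let $\nu$ be the model $(f,J_0)$, with the same frequencies as $\mu$, and let $C_\nu$ be its correlation matrix. Then
\[
\tr R\to0,\qquad \|\bar C-C_\nu\|_2\to0,\qquad S(\mu)-S(\nu)=o(N).
\]
\end{lemma}

\subsection{The estimator}

Fix an integer $k\ge1$ and $0<\eta\le1/(2rk)$, and put $n=\lfloor N^{1-\eta}\rfloor$. The logarithm is analytic near the interval in \eqref{reg}. There is therefore a polynomial $p(x)=\sum_{m=0}^kp_mx^m$ that approximates it on that interval within $K\e$, where $\e=e^{-ck}$. We use this $\e$ in \eqref{Phi} and \eqref{list}.

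The estimator uses $(2k+5)n$ samples. Let $\hat f$ be the mean of the first $n$, multiplied by $1-1/N$. Group the others into pairs, and form $k+2$ batches of $n$ differences $w=(\s-\s')/\sqrt2$. These satisfy $\E ww^T=C$ and $\|w\|^2\le2N$. Let $\hat C_0,\dots,\hat C_{k+1}$ be the averages of $ww^T$ over the batches.

\begin{enumerate}
\item For $j\le q+1$, obtain $Z_j$ from $T_{\theta_j}\hat C_0$ by setting to zero every row and column with more than $4\Lambda^2/\theta_j^2$ nonzero entries. Let $\hat\jmath\le q$ minimize $\|Z_{j+1}-Z_j\|_2$.
\item Let $Q$ be the orthogonal projector onto the kernel of $\hat C_{k+1}$, and put $B_i=\Gamma_\e(\hat f,Q\hat C_iQ)$ for $1\le i\le k$.
\item Return the following quantity, clipped to $[0,\ln2]$:
\begin{equation}\label{est}
\frac{\hat S}N=\Phi(\hat f,Z_{\hat\jmath})+\frac12\sum_{m=0}^kp_m\tr(B_1\cdots B_m).
\end{equation}
\end{enumerate}

The only step beyond linear algebra is the minimization in \eqref{Phi}. By \eqref{gibbs}, it is jointly convex in $(J,b)$. Since $|\hat f_i|\le1-1/N$, the logarithm in \eqref{gibbs} is at least $\|b\|_{\ell^1}/N$, so we may restrict to $\|b\|_{\ell^1}\le KN^2$. For $J\in\KK_a$, Glauber dynamics mixes in $O(N\ln N)$ steps, whatever the fields \cite{AJKPV}. It supplies stochastic gradients and, by successive conditioning, values of $\ln\ZZ$. Projected stochastic gradient descent thus computes $\Phi$ within $o(1)$, with high probability, in polynomial time.

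\subsection{Its accuracy}

\begin{proposition}\label{pure}
Along every pure sequence in $\MM$, $\ \limsup\E|\hat S-S|/N\le Ke^{-ck}$.
\end{proposition}

\begin{proof}
Limits of random quantities are in probability. By Hoeffding's inequality, all entries of $\hat f-f$ and $\hat C_0-C$ tend to zero uniformly.

\emph{The first term of \eqref{est}.}
Call a site $i$ good if $R_{ii}\le(\tr R)^{1/2}$. All but $o(N)$ sites are good. Since $R_{ij}^2\le R_{ii}R_{jj}\le R_{ii}$, the entries of $\hat C_0-\bar C$ in good rows tend to zero uniformly. A row of $\bar C$ has at most $4\Lambda^2/\theta_j^2$ entries of modulus at least $\theta_j/2$. With high probability, no good row is therefore deleted in forming $Z_j$.

Both $Z_j$ and $T_{\theta_j}\bar C$ have bounded entries, and boundedly many nonzero ones in each row and column. The other sites thus contribute $o(1)$ to their distance. As $T_\theta$ is $1$-Lipschitz, Lemma~\ref{mix} gives
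\[
\|Z_j-T_{\theta_j}C_\nu\|_2\to0\quad\text{for all }j\le q+1 .
\]
By \eqref{gap}, $\|T_{\theta_{\hat\jmath+1}}C_\nu-Z_{\hat\jmath}\|_2\le\delta/2+o(1)$. Also $\row{Z_j}\le8\Lambda^2/\theta_j^2$. Proposition~\ref{thresh} applies, and with high probability
\begin{equation}\label{first}
|\Phi(\hat f,Z_{\hat\jmath})-\omega(f,J_0)|\le4K_1\e .
\end{equation}

\emph{The mean of the second term.}
In this paragraph and the next, constants may depend on $k$. Put $\gamma=N^\eta\ln^2N$. We use the matrix Chernoff bound \cite{Tr}: the average of $n$ independent positive semidefinite matrices, each with mean $1$ and norm at most $\kappa$, is at least $1/2$ except with probability $Ne^{-n/8\kappa}$. Apply it to $(C+\gamma)^{-1/2}(ww^T+\gamma)(C+\gamma)^{-1/2}$, with $\kappa=1+2N/\gamma$. With high probability, $\hat C_{k+1}+\gamma\ge(C+\gamma)/2$, and hence $QCQ\le\gamma$. Condition on $\hat f$ and on such a $Q$. By independence of the batches,
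\[
\E\tr(B_1\cdots B_m)=\tr B^m,\qquad B=\Gamma_\e(\hat f,QCQ).
\]
Each eigenvalue of $QRQ$ is at most $\gamma$ and at most the corresponding eigenvalue of $R$. So Lemma~\ref{mix} gives $\tr QRQ\le K\gamma N^{-1/r}$. The terms of $\tr B^m$ that contain $R$ are then $O(\gamma^kN^{-1/r})=o(1)$. Moreover, $1-Q$ has rank at most $n=o(N)$, so $\|Q\bar CQ-C_\nu\|_2\to0$, and both matrices are bounded in operator norm. Therefore
\begin{equation}\label{second}
\tr B^m-\tr\Gamma_\e(f,C_\nu)^m\to0\qquad(m\le k).
\end{equation}

\emph{The variance of the second term.}
The matrix $B_i-B$ is an average of $n$ independent copies of $zz^T-\E zz^T$, where $z=D_{\hat f}Qw$. We have $\|z\|^2\le KN$, $\|\E zz^T\|\le K\gamma$ and $\|B\|\le K\gamma$. Expand $\tr(B_1\cdots B_m)$ in these fluctuations. Centering in independent variables can only decrease a second moment. A term with $j\ge1$ fluctuating factors thus has second moment at most
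\[
\frac1{N^2n^j}\,\E\prod_{i=1}^j\big(z_i^TB^{m_i}z_{i+1}\big)^2,\qquad z_{j+1}=z_1,\qquad \sum_im_i=m-j ,
\]
with independent copies $z_1,\dots,z_j$. Bound the last factor by $KN^2\gamma^{2m_j}$. Then integrate $z_j,\dots,z_2$ in turn; the $i$th factor contributes at most $KN\gamma^{2m_i+1}$. Since $N/n\le\gamma$, the result is at most $K\gamma^{2k}/N=o(1)$.

By \eqref{second} and \eqref{reg}, the second term of \eqref{est} is within $K\e+o(1)$ of the value of $\frac12\tr\ln\Gamma$ for $\nu$, with $K$ again independent of $k$. Adding \eqref{first} gives $|\hat S-S(\nu)|/N\le K\e+o(1)$. We conclude by Lemma~\ref{mix} and the boundedness of $\hat S/N$.
\end{proof}

\section{The case of several states}\label{sec_many}

In an ordered phase $\|C\|$ can be of order $N$. We separate the states by sorting the samples according to the values of a few spins.

Let $\ell_N=\lceil\ln\ln N\rceil$. Draw $\ell$ uniformly from $\{0,\dots,\ell_N-1\}$, and then $\ell$ independent uniform sites. Let $\mu'$ be the law of the remaining spins given the spins at these sites, and $C'$ its correlation matrix. Conditioning on one more spin $\s_j$ lowers the expected variance of $\s_i$ by $C_{ij}'^2/C'_{jj}\ge C_{ij}'^2$. Averaging over $i,j$ and summing over $\ell$ gives
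\begin{equation}\label{pin}
\E\Tr C'^2\le N^2/\ell_N .
\end{equation}
Condition \eqref{class} passes to principal submatrices, and the fields are arbitrary, so $\mu'\in\MM$. By the chain rule, $S(\mu)=\E S(\mu')+O(\ell_N)$ for each choice of sites.

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
For $\alpha\le1-1/(4r)$, the bound holds for $\hat S=0$ if $K$ is large enough. Otherwise put $\eta=2(1-\alpha)$ and $k=\lfloor1/(2r\eta)\rfloor\ge1/(4r\eta)$.

Divide the $M=\lceil N^\alpha\rceil$ samples into at most $2^{\ell_N}$ groups according to their pinned spins. Given this division, each group consists of independent samples of the corresponding $\mu'$. Apply \eqref{est} to every group that is large enough, assign the estimate zero to the others, and average the results with the empirical weights of the groups.

The groups that are too small have total weight $O(2^{\ell_N}N^{1-\eta}/M)=o(1)$. The empirical weights differ from the true probabilities by $o(1)$ in expected total variation. By \eqref{pin}, the groups with $\|C'\|>N\ell_N^{-1/4}$ have expected total weight at most $\ell_N^{-1/2}$. Proposition~\ref{pure} holds along every pure sequence, hence uniformly over all the remaining groups. The expected error per spin is at most $Ke^{-ck}+o(1)$, uniformly on $\MM$.
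\end{proof}

\section{Lower bound from the Hopfield model}\label{sec_low}

We construct two ensembles of zero-field models that have different entropies but produce almost the same data. Let $M=\lceil N^\alpha\rceil$ and $k=\lceil4/(1-\alpha)\rceil$, and put $t_0=(1-2a)/50$.

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Each of the polynomials $\mathsf T_k\pm1$ has $k$ roots $x\in[-1,1]$, counted with multiplicity. Map the roots to $t=t_0(1+x)/2$ and repeat each value $\lfloor N/k\rfloor$ times. This gives two lists $(t_p^+)$ and $(t_p^-)$. The polynomials differ only in their constant terms, so Newton's identities give
\begin{equation}\label{match}
\sum_p(t_p^+)^j=\sum_p(t_p^-)^j\qquad(1\le j<k).
\end{equation}
Evaluating the polynomials at $-x_0$, where $x_0=1+2/t_0$, gives
\begin{equation}\label{entgap}
\Big|\sum_p\ln\frac{1+t_p^+}{1+t_p^-}\Big|=\Big\lfloor\frac Nk\Big\rfloor\ln\frac{\mathsf T_k(x_0)+1}{\mathsf T_k(x_0)-1}\ge\Big\lfloor\frac Nk\Big\rfloor\frac2{(2x_0)^k}.
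\end{equation}

For either list, let $\xi$ be a matrix with columns $\xi_p\in\mathbb R^N$, and set
\[
J=\frac1N\sum_p\lambda_p\xi_p\xi_p^T,\qquad \lambda_p=\frac{t_p}{1+t_p}.
\]
On the convex set $\mathcal B=\{\|\xi\|\le5\sqrt N\}$, we have $a+bJ\in\KK_a$ for $0\le b\le2$. With $\mathbb G$ the standard Gaussian law, define the priors
\begin{equation}\label{prior}
\pi^\pm(d\xi)\ \propto\ \mathbf 1_{\mathcal B}(\xi)\,\ZZ(J)^M\,\mathbb G(d\xi).
\end{equation}
The factor $\ZZ^M$ cancels the normalization of the samples. We show in Appendix~\ref{app_ent} that, in probability under these priors,
\begin{equation}\label{hop}
S=N\ln2+\frac12\sum_p\big[\ln(1+t_p)-t_p\big]+o(N).
\end{equation}
By \eqref{match} and \eqref{entgap}, the two limiting entropies per spin differ by at least $1/[k(2x_0)^k]$.

Let $X$ be the $N\times M$ matrix of samples, and write $X^TX/N=1+\Delta$. The law of $X$, averaged over the prior, is
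\[
P^\pm(X)\ \propto\ \int_{\mathcal B}\exp\Big(\frac1{2N}\sum_p\lambda_p^\pm\|X^T\xi_p\|^2\Big)\,\mathbb G(d\xi).
\]
By Appendix~\ref{app_gram}, the event $\mathcal A=\{\|\Delta\|\le K_0\sqrt{M/N}\}$ has probability $1-o(1)$ under both laws, for a suitable constant $K_0$.

For $X\in\mathcal A$, the integrand, normalized on the whole space, is a centered Gaussian law with covariance at most $2$. By Anderson's inequality, it gives $\mathcal B$ at least the probability that $\mathbb G$ gives to $\{\sqrt2\,\|\xi\|\le5\sqrt N\}$, which tends to one. We may thus drop the restriction to $\mathcal B$ and integrate. Uniformly on $\mathcal A$,
\[
P^\pm(X)=(1+o(1))\,c_N^\pm\prod_p\det(1-t_p^\pm\Delta)^{-1/2},
\]
where $c_N^\pm$ does not depend on $X$. By \eqref{match}, the logarithm of the ratio of the two products is
\[
\sum_{j\ge k}\frac{\Tr\Delta^j}{2j}\sum_p\big[(t_p^+)^j-(t_p^-)^j\big]=O\big(NM(M/N)^{k/2}\big)=O(N^{\alpha-1}).
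\]
So $P^+/P^-$ is asymptotically constant on a set of asymptotically full measure for both laws. Their total variation distance therefore tends to zero.

No estimator can then be closer than half the gap to both limiting entropies. Under one of the priors, its expected error per spin is at least $1/[2k(2x_0)^k]-o(1)$. This proves the lower bound in Theorem~\ref{main}.\qed

\section{Conclusion}\label{sec_end}

For Ising models whose spectral bulk has width less than one, with a bounded number of bounded exceptional eigenvalues, the entropy per spin is easier to estimate than the couplings. Any fixed accuracy can be reached with polynomially fewer than $N$ samples, and Theorem~\ref{main} gives the order of the saving. The reason is that, within one state, the many weak correlations affect the entropy only through a log-determinant. The rest depends on correlations large enough to be measured one by one.

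The result is asymptotic. The thresholds \eqref{list} come from a compactness argument, so we obtain no explicit value of $N$ beyond which the upper bound applies. The two constants in the exponent are not matched. We also do not know whether $o(N)$ samples suffice under the sole assumption that $\|J\|$ is bounded, which would include spin glass phases.

\appendix

\section{Proof of Lemma~\ref{lip}}\label{app_cont}

(i) Eldan, Koehler and Zeitouni \cite{EKZ} proved that, for $0\le J\le1-a$ and any fields,
\[
\Var F\le a^{-1}\sum_i\E\Var(F\,|\,\s_j,\ j\ne i).
\]
For $F=s^TYs$, the coefficient of $\s_i$ is $2(Ys)_i-2Y_{ii}\s_i$, so the sum is at most $8(\|C\|+1)\Tr Y^2$. For $F=\ln\mu$, the conditional variance is $y_i^2\cosh^{-2}y_i\le1$, where $y_i$ is the local field.

(ii) The first expression in \eqref{gibbs} is a partial minimum of a smooth, jointly convex function. Its gradient in $J$ is $C/2$. Its second derivative in a direction $Y$ lies between $0$ and $\frac14\Var(s^TYs)$. Now apply (i).

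(iii) A configuration with mean $f$ can be turned into one with mean $f'$ by randomly flipping each spin $i$, in the appropriate direction, with overall probability $|f_i-f'_i|/2$. The expected fraction $p$ of flipped spins is at most $|f-f'|/2$. The entropy changes by at most $N$ times the binary entropy of $p$, hence by at most $KN\sqrt p$. The centered configurations satisfy $\E\|s-s'\|^2\le4Np$, so $\Tr J\Cov(\s)$ also changes by at most $KN\sqrt p$. The second expression in \eqref{gibbs} gives $|G(f,J)-G(f',J)|\le KN|f-f'|^{1/2}$.

Write $C'=C(f',J)$. Compare the two free energies at $J$ and at $J+Y\in\KK_{a/2}$, using convexity for one and the bound on the second derivative for the other. This gives
\[
\tr(C-C')Y\le K\|Y\|_2^2+K|f-f'|^{1/2}.
\]
Taking for $Y$ a small constant multiple of $C-C'$ yields $\|C-C'\|_2\le K|f-f'|^{1/4}$. The bound for $S$ follows from $S=G-\frac12\Tr JC$.\qed

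\section{Proof of Lemma~\ref{mix}}\label{app_mix}

Split $J_1=J_+-J_-$ into its positive and negative parts, and let $\phi=J_+\s+J_+^{1/2}g$ with $g$ standard Gaussian. Given $\phi$, the spins follow the model $\mu_\phi$ with couplings $J_0-J_-$ and fields $h+\phi$. Denote its moments by $f_\phi$ and $C_\phi$, and put $\bar C=\E C_\phi$ and $R=\Cov(f_\phi)$. The capacity bound for a Gaussian channel of dimension $r$ gives
\begin{equation}\label{info}
0\le S(\mu)-\E S(\mu_\phi)\le\tfrac r2\ln(1+\beta N).
\end{equation}

By Brouwer's theorem, there is a vector $m=m_\phi$ such that the model $\nu_\phi$ with couplings $J_0$ and fields $h+\phi-J_-m$ has mean $m$. The ratio $\mu_\phi/\nu_\phi$ is proportional to $\exp[-\frac12(\s-m)^TJ_-(\s-m)]$. By Jensen's inequality and \eqref{Cbounds}, it is at most $e^{r\beta/2a}$. Hence the relative entropy of $\mu_\phi$ with respect to $\nu_\phi$ is bounded, and for every $F$,
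\[
|\E_{\mu_\phi}F-\E_{\nu_\phi}F|\le K(\Var_{\nu_\phi}F)^{1/2}.
\]
Apply this to linear functions, to centered quadratic forms and to $\ln\nu_\phi$. With Lemma~\ref{lip}(i), we obtain
\begin{equation}\label{comp}
\|f_\phi-m_\phi\|\le K,\qquad \Tr(C_\phi-C_{\nu_\phi})^2\le K,\qquad |S(\mu_\phi)-S(\nu_\phi)|\le K\sqrt N .
\end{equation}
In particular $\|C_\phi\|\le\Lambda$ for all $\phi$, for some constant $\Lambda$. Thus $\bar C\le\Lambda$, and $\phi\mapsto f_\phi$ is $\Lambda$-Lipschitz.

The vector $J_+\s$ lies in a ball of radius $\beta\sqrt N$ and dimension at most $r$. For every integer $p\ge1$, this ball is covered by $p$ balls of radius $K\sqrt N\,p^{-1/r}$. Also $\E\|J_+^{1/2}g\|^2\le r\beta$. The mean square distance of $f_\phi$ from a fixed subspace of dimension $p$ is therefore at most $KNp^{-2/r}+K$. This bounds the sum of the eigenvalues of $R$ beyond the $p$ largest. The choice $p=\lceil\sqrt N\rceil$ gives the first assertion.

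For a pure sequence, $\tr R\le p\|C\|/N+Kp^{-2/r}+K/N$ for every fixed $p$, so $\tr R=\E|f_\phi-f|^2\to0$. Then $\E|m_\phi-f|\to0$ as well. The models $\nu_\phi$ and $\nu$ have the same couplings, and the remaining assertions follow from Lemma~\ref{lip}(iii), \eqref{info} and \eqref{comp}.\qed

\section{The overlaps between samples}\label{app_gram}

Let $h=0$ and $J\in\KK_a$. Since $\|C\|\le1/a$ in every field, we have $\E e^{u\cdot\s}\le e^{\|u\|^2/2a}$. Fix a unit vector $v\in\mathbb R^M$, and write $U_A=\sum_{\tau\in A}v_\tau\s^{(\tau)}$ for a set $A$ of samples. The matrix $\Delta$ has zero diagonal, so $Nv^T\Delta v$ is the average of $4U_A\cdot U_{A^c}$ over a uniformly random $A$.

The vectors $U_A$ and $U_{A^c}$ are independent and satisfy the same exponential bound as $\s$. For $|y|\le a/8$ and a standard Gaussian vector $g$,
\[
\E e^{4yU_A\cdot U_{A^c}}\le\E e^{8y^2\|U_A\|^2/a}=\E e^{4y\,g\cdot U_A/\sqrt a}\le\E e^{8y^2\|g\|^2/a^2}\le e^{Ky^2N}.
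\]
By Jensen's inequality, $\E e^{yNv^T\Delta v}\le e^{Ky^2N}$. The choice $y=\pm\sqrt{M/N}$ shows that $|v^T\Delta v|>\frac12K_0\sqrt{M/N}$ has probability at most $2e^{(K-K_0/2)M}$. A union bound over a $1/4$-net of the sphere, with at most $9^M$ points, shows that $\mathcal A$ has probability $1-o(1)$ when $K_0$ is large. The bound is uniform in $J$.

\section{The entropy of the two ensembles}\label{app_ent}

Let $F_b(\xi)=\ln\ZZ(bJ)$ for $0\le b\le2$. Gaussian integration under $\mathbb G$ gives
\[
\E\ZZ(bJ)=2^N\prod_p(1-b\lambda_p)^{-1/2},\qquad
\frac{\E\ZZ(bJ)^2}{(\E\ZZ(bJ))^2}=\E\prod_p\Big[1-\Big(\frac{b\lambda_p\,\varrho}{1-b\lambda_p}\Big)^2\Big]^{-1/2},
\]
where $\varrho$ is the mean of $N$ independent uniform signs. The ratio is at most $\E e^{N\varrho^2/4}\le\sqrt2$. By the Paley--Zygmund and Markov inequalities, $F_b=\ln\E\ZZ(bJ)+O(1)$ on a subset of $\mathcal B$ whose probability is bounded away from zero.

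On $\mathcal B$, the differential of $F_b$ is $\frac b2\Tr C\,dJ$, and $\Tr C^2\le N/a^2$. The map $\xi\mapsto J$ is $K/\sqrt N$-Lipschitz there, for the unnormalized Frobenius norms. So $F_b$ is $K$-Lipschitz on $\mathcal B$. Gaussian concentration for a Lipschitz extension gives, for fixed $\delta>0$ and large $N$,
\[
\mathbb G\big(\xi\in\mathcal B,\ |F_b-\ln\E\ZZ(bJ)|>\delta N\big)\le2e^{-c\delta^2N^2}.
\]
Since $2^N\le\ZZ(J)\le2^Ne^{N/2}$ on $\mathcal B$, the density of \eqref{prior} with respect to $\mathbb G$ is at most $2e^{MN/2}=e^{o(N^2)}$. Hence $F_b=\ln\E\ZZ(bJ)+o(N)$ in probability under $\pi^\pm$, for each $b$. By convexity in $b$, the derivatives at $b=1$ also agree up to $o(N)$, so $\partial_bF_b|_{b=1}=\frac12\sum_pt_p+o(N)$. Equation~\eqref{hop} follows from $S=F_1-\partial_bF_b|_{b=1}$.

\end{document}
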